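\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cplx}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{IQC certificates can be exponentially conservative for sparse networks with uncertain time-invariant links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks in which every link carries a linear time-invariant relative error are considered. For each small $\gamma>0$, a network is constructed that is stable for all such errors of gain at most $\gamma$, although no integral quadratic constraint (IQC) certificate with agent-wise multipliers verifies a level above $e^{-c/\gamma}$. The agents are stable, with one output, at most three neighbours, and uniformly bounded gain. Their number is $n=e^{\Theta(1/\gamma)}$, and no bound is placed on their orders. Arbitrary multipliers for clusters of $k$ agents verify at most $C\sqrt{k}\,n^{-1/3}\log n$. The same network is destabilized by link errors of gain at most $e^{-c/\gamma}$ that vary arbitrarily slowly.
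\end{abstract}

\section{Introduction}

Power grids, vehicle formations and other large systems consist of many agents that interact over imperfect links. Their robust stability is usually established by a convex certificate.

Mariano, Kao and Cantoni~\cite{MKC}, following~\cite{MC}, model each link as a perturbed unit gain and describe the perturbations by integral quadratic constraints (IQCs)~\cite{MR}. They split the resulting monolithic certificate along a partition of the graph, and measure the loss against the monolithic one. Losses caused by restricting the information available to a certificate are studied in~\cite{PL}. The question here concerns the benchmark itself. If a sparse network tolerates link errors of size $\gamma$, how much of this can be certified, whatever the number of agents?

For linear time-invariant (LTI) errors, let $\gamma_\star$ be the true margin, and $\gamma_1$ the best margin certified with agent-wise multipliers. Their relation is an instance of that between the structured singular value and its convex upper bound. These agree for up to three scalar uncertainties~\cite{Doyle} and for positive systems~\cite{CS}. Treil~\cite{Treil} proved that their ratio is unbounded in general; see also~\cite{Meg}. Results on the ratio do not answer the question, however. Link margins are absolute numbers, and an unbounded ratio is compatible with a size-independent converse such as $\gamma_1\geq c\gamma_\star^2$ for $\gamma_\star\leq 1$. Moreover, the general theory allows a dense nominal matrix that is known exactly. In a network of bounded degree, every long-range cancellation must itself pass through uncertain links.

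The main result rules out every polynomial converse. There are arbitrarily large networks of $n$ agents for which
\begin{equation}\label{eq:intro}
\gamma_\star\geq\frac{c}{\log n}
\qquad\text{and}\qquad
\gamma_1\leq\frac{C\log n}{n^{1/3}}.
\end{equation}
The agents are stable and real-rational, with one output, at most three neighbours, and uniformly bounded gain. Their orders are not controlled. The multipliers may be dynamic, non-causal or time-varying. Multipliers that describe whole clusters of agents cannot recover half of the lower bound in~\eqref{eq:intro} unless some cluster has at least $cn^{2/3}/\log^4 n$ agents. Whether $c/\log n$ can be replaced by a constant is not settled.

The construction starts from polynomial interpolation at $N$ well-spread points of a sphere. This problem is ill-conditioned. Nevertheless, it is shown to remain solvable under every localized perturbation of size $c/\log N$, because such a perturbation can be absorbed by moving the zeros of the interpolant. That argument is modelled on the similarity principle for generalized analytic functions~\cite{Vekua}. The problem is then written as a square localized system, using a layered arrangement borrowed from domain-wall fermions~\cite{Kaplan,Shamir}; see~\cite{Denner} for a non-Hermitian relative. Finally, this system is joined to the identity without losing robustness, which allows it to be realized as a frequency response.

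Section~\ref{sec:prelim} collects background, and Section~\ref{sec:model} defines the network model and its margins. The construction and the main theorem are in Section~\ref{sec:main}. Two technical lemmas are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

The letters $c$ and $C$ denote positive universal constants, whose values may change between occurrences. Subscripted ones are fixed. The imaginary unit is $\jj$, the Euclidean norm is $|\cdot|$, and $A^*$ is the adjoint of $A$. Direct sums and entrywise products are written $\oplus$ and $\odot$.

\subsection{Signals and systems}

The space of real finite-energy signals on $[0,\infty)$ is $\LL_2$, and $\LL_{2e}$ is its usual extension. Dimensions are suppressed. A system is \emph{stable} if it is causal with finite $\LL_2$ gain. Stable LTI systems are identified with their transfer functions in $H_\infty$.

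Given $\omega>0$ and $\beta\in\cplx$, some stable real-rational function of gain $|\beta|$ takes the value $\beta$ at $\jj\omega$. Indeed, it suffices to use a constant or
\begin{equation}\label{eq:allpass}
\pm|\beta|\,(s-\alpha)/(s+\alpha),\qquad \alpha>0.
\end{equation}

\subsection{Polynomials on the sphere}

Let $\Sph$ be the complex projective line. Each point is represented by a unit vector in $\cplx^2$, chosen measurably once and for all. Put
\[
\ip{x}{z}=x_1\bar z_1+x_2\bar z_2,\qquad [x,z]=x_1z_2-x_2z_1 .
\]
Then $|\ip{x}{z}|^2+|[x,z]|^2=1$. When $\Sph$ is identified with the unit sphere of $\mathbb{R}^3$, the Euclidean distance is $2|[x,z]|$.

The \emph{scale} $N\geq16$ is a power of two. It appears as a subscript only when needed. Let $d(x,z)=\sqrt N\,|[x,z]|$, and let $\nu$ be the uniform measure of total mass $N$. A ball of radius $r\leq\sqrt N$ has measure $r^2$.

The homogeneous polynomials of degree $N-1$ form an $N$-dimensional subspace $\HH$ of $L^2(\nu)$. The orthogonal projection $K$ onto $\HH$ has the kernel
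\[
K(x,z)=\ip{x}{z}^{N-1},\qquad |K(x,z)|\leq e^{-d(x,z)^2/4}.
\]
This kernel also maps integrable functions into $\HH$.

The following is Theorem~1.9 of~\cite{BEMO}, together with the separation property in Section~4.1 there (arXiv numbering).

\begin{theorem}[Well-spread nodes~\cite{BEMO}]\label{thm:nodes}
There is a universal $\rho\in(0,\frac12]$ with the following property. For each scale $N$, there are $N$ points $Z\subset\Sph$ at mutual distances at least $4\rho$, and a constant multiple $p$ of $\prod_{z\in Z}[\,\cdot\,,z]$, such that for all $x\in\Sph$,
\begin{equation}\label{eq:nodes}
d(x,Z)\leq C,\qquad c\,d(x,Z)\leq|p(x)|\leq C\,d(x,Z).
\end{equation}
\end{theorem}

For $z\in Z$, let $p_z=p/(\sqrt N[\,\cdot\,,z])\in\HH$. By~\eqref{eq:nodes},
\begin{equation}\label{eq:pz}
c\leq|p_z(z)|\leq C .
\end{equation}
The evaluation map $F:\HH\to\cplx^Z$ is invertible. Its inverse sends the unit vector at $z$ to $\ell_z=p_z/p_z(z)$.

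\subsection{Localized operators}

The spaces used below are finite direct sums of coordinate spaces, with counting measure, and of copies of $\HH_N$ or $\HH_{N/2}$. Each coordinate has a \emph{position} in $\Sph\times\mathbb{Z}$, whose second component is called its \emph{layer}. Each copy of the sphere is also assigned a layer. Distances between positions are
\[
d\big((x,m),(z,m')\big)=d(x,z)+|m-m'| .
\]
An operator $A$ between two such spaces, extended by zero on the orthogonal complement in $L^2$, has a kernel $A(b,a)$. For $\alpha\geq0$, let $\|A\|_\alpha$ be the larger of
\[
\sup_b\int|A(b,a)|e^{\alpha d(a,b)}\dd a,\quad
\sup_a\int|A(b,a)|e^{\alpha d(a,b)}\dd b .
\]
This norm is submultiplicative and invariant under adjoints. It dominates the operator norm, by the Schur test.

Call $A$ \emph{local} if $\|A\|_2\leq C$. Call it \emph{robust} if
\[
A+V\ \text{is invertible whenever}\ \|V\|_1\leq c/\log N .
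\]
Both terms refer to families of operators, with constants independent of $N$ and of all other parameters. Identity operators are local. An operator with a local inverse is robust.

A kernel bounded by $Ce^{-cd^2}$ is called \emph{Gaussian}. A Gaussian kernel between spheres or uniformly separated subsets of them satisfies $\|\cdot\|_3\leq C$. This applies to $F$. Finally, $d_{N/2}\leq d_N\leq\sqrt2\,d_{N/2}$. Hence an operator with $\|\cdot\|_3\leq C$ at scale $N/2$ is local at scale $N$.

\section{Network modelling and robustness margins}\label{sec:model}

\subsection{The uncertain-link model}

The model is that of~\cite{MKC}, with the routing permutation absorbed into the indexing. The $n$ agents are the vertices of a simple connected graph, and each edge carries one link in each direction. Agent $i$ has a scalar output $y_i$ and receives $w_{il}$ from each neighbour $l$:
\[
y_i={\textstyle\sum_l} H_{il}w_{il},\qquad
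w_{il}=(1+\varDelta_{il})y_l+u^0_{il}.
\]
Each $H_{il}$ is stable and real-rational, and may be zero. The operator $\varDelta_{il}$ is the link error, and $u^0$ is a disturbance. With $(Ty)_{il}=y_l$ and $\varDelta=\bigoplus\varDelta_{il}$, the equations are
\begin{equation}\label{eq:net}
y=Hw,\qquad w=(I+\varDelta)Ty+u^0 .
\end{equation}
The network is \emph{stable} if~\eqref{eq:net} has a unique solution in $\LL_{2e}$ for each $u^0\in\LL_{2e}$, and the map $u^0\mapsto w$ is stable.

The nominal network, with $\varDelta=0$, is required to be stable. Then $G=H(I-TH)^{-1}$ is stable, and~\eqref{eq:net} becomes
\[
y=Gu,\qquad u=\varDelta Ty+u^0 .
\]

\subsection{True and certified margins}

Let $\mathscr{D}_\gamma$ be the set of $\varDelta$ for which every $\varDelta_{il}$ is stable and LTI, with gain at most $\gamma$. The \emph{true margin} $\gamma_\star$ is the supremum of those $\gamma$ for which the network is stable for all $\varDelta\in\mathscr{D}_\gamma$.

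A \emph{$k$-agent certificate} at level $\gamma$ consists of finitely many sets $\U_h$, each of at most $k$ agents, and bounded self-adjoint operators $\varPi_h$ on pairs $(y,u)\in\LL_2$. Two conditions are required. First, for each $h$ and each $\varDelta\in\mathscr{D}_\gamma$,
\begin{equation}\label{eq:valid}
\ip{(y,u)}{\varPi_h(y,u)}\geq0
\end{equation}
whenever $u_{il}=\varDelta_{il}y_l$ on all links with $l\in\U_h$. Second, for some $\epsilon>0$ and all $u\in\LL_2$,
\begin{equation}\label{eq:cert}
{\textstyle\sum_h}\ip{(Gu,u)}{\varPi_h(Gu,u)}\leq-\epsilon\|u\|^2 .
\end{equation}
The sets $\U_h$ may overlap and need not be connected. Given well-posedness, such a certificate implies stability for all $\varDelta\in\mathscr{D}_\gamma$, by the IQC theorem~\cite{MR}. The \emph{certified margin} $\gamma_k$ is the supremum of the levels at which a $k$-agent certificate exists.

\begin{remark}\label{rem:source}
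Consider the certificates of~\cite{MKC} with unit weights, which is the choice made there for stable links. The monolithic one is a $1$-agent certificate, and each partitioned one implies it. None of them verifies more than $\gamma_1$, whichever partition and multipliers are used.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{An equivalence that preserves robustness}

Let $A$ and $B$ be local and invertible. Their inverses need not be local. Write $A\sim B$ if there are maps $\phi$, from the domain of $A$ to that of $B$, and $\psi$, in the opposite direction, such that the following six operators are local:
\begin{equation}\label{eq:six}
\begin{array}{lll}
\phi, & B\phi A^{-1}, & (I-\psi\phi)A^{-1},\\[2pt]
\psi, & A\psi B^{-1}, & (I-\phi\psi)B^{-1}.
\end{array}
\end{equation}
This is a quantitative form of equivalence after extension~\cite{BGK}. The next lemma is applied a bounded number of times at each scale, so constants do not accumulate.

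\begin{lemma}\label{lem:equiv}
(a) The relation $\sim$ is symmetric and transitive, and it is preserved by adjoints and direct sums. Also $A\oplus I\sim A$, and $U_1AU_2\sim A$ when $U_1^{\pm1}$ and $U_2^{\pm1}$ are local.

(b) If $A\sim B$ and $B$ is robust, then $A$ is robust.

(c) If $A\sim B$, then $A\oplus I=U(I\oplus B)E(1)$, where $U^{\pm1}$ are local and
\[
E(\tau)=\begin{bmatrix}I&-\tau\psi\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\ \tau\phi&I\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Put $\phi_1=B\phi A^{-1}$, $\psi_1=A\psi B^{-1}$ and $\varGamma=(I-\psi\phi)A^{-1}$.

(a) Symmetry and the claim for direct sums are immediate. If $(\phi',\psi')$ gives $B\sim B'$, then $(\phi'\phi,\psi\psi')$ gives $A\sim B'$. Indeed, $B'\phi'\phi A^{-1}=(B'\phi'B^{-1})\phi_1$ and
\[
(I-\psi\psi'\phi'\phi)A^{-1}=\varGamma+\psi(I-\psi'\phi')B^{-1}\phi_1 ,
\]
and the second row of~\eqref{eq:six} is treated symmetrically. The pair $(\psi_1^*,\phi_1^*)$ gives $A^*\sim B^*$, since its six operators are the adjoints of those in~\eqref{eq:six}. For the last two claims, take $(\phi,\psi)$ to be the projection and inclusion, or $(U_2,U_2^{-1})$.

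(b) Let $\|V\|_1\leq c/\log N$ with $c$ small, and suppose $(A+V)\xi=0$. Then $\xi=-A^{-1}V\xi$, so that
\[
(I+\varGamma V)\xi=\psi\phi\xi,\qquad B\phi\xi=-\phi_1V\xi .
\]
A Neumann series gives $\|(I+\varGamma V)^{-1}\|_1\leq C$. Therefore
\[
\big(B+\phi_1V(I+\varGamma V)^{-1}\psi\big)\phi\xi=0,
\]
where the perturbation of $B$ has $\|\cdot\|_1\leq C\|V\|_1$. Robustness of $B$ gives $\phi\xi=0$, and then $\xi=0$.

(c) Multiplication verifies the identity with
\[
U=\begin{bmatrix}A&\psi_1\\-\phi&(I-\phi\psi)B^{-1}\end{bmatrix},\quad
U^{-1}=\begin{bmatrix}\varGamma&-\psi\\ \phi_1&B\end{bmatrix}.\qedhere
\]
\end{proof}

\subsection{Robustness of polynomial interpolation}

\begin{lemma}\label{lem:F}
The evaluation map $F$ is robust.
\end{lemma}

\begin{proof}
Fix $o\in Z$. It suffices to find $f\in\HH$ for which $(F+V)f$ is non-zero at $o$ and zero at all other nodes, since $F+V$ is then onto.

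For $z\in Z$, define $g_z(x)=\ip{x}{z}/(\sqrt N[x,z])$. Calculation in unitary coordinates with $z=(0,1)$ gives
\begin{equation}\label{eq:g}
|g_z(x)|\leq\frac1{d(x,z)},\quad
|g_z(x)-g_z(x')|=\frac{d(x,x')}{d(x,z)\,d(x',z)} .
\end{equation}
Let $\eta\leq\rho/2$ be chosen below. For $t=(t_z)_{z\neq o}$ in the complex polydisc $|t_z|\leq\eta$, put
\[
f_t=p_o\prod_{z\neq o}(1+t_zg_z),\qquad
\mu_z=\prod_{z'\notin\{z,o\}}(1+t_{z'}g_{z'}).
\]
The zeros of $p_o$ cancel the poles, so $f_t\in\HH$. Its nodal values are $f_t(o)=\beta_o$ and $f_t(z)=t_z\beta_z$ for $z\neq o$, where
\[
\beta_o=p_o(o)\mu_o(o),\qquad
\beta_z=\frac{p_z(z)\mu_z(z)}{\sqrt N[z,o]} .
\]
These numbers are non-zero and continuous in $t$. By~\eqref{eq:pz},
\begin{equation}\label{eq:beta}
|\beta_z|\geq\frac{c\,|\mu_z(z)|}{1+d(z,o)}\qquad\text{for all } z\in Z .
\end{equation}

The key estimate is that, for a suitable $\eta=c/\log N$,
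\begin{equation}\label{eq:growth}
|f_t(x)|\leq Ce^{d(x,z)}|\beta_z|\qquad(x\in\Sph,\ z\in Z).
\end{equation}
Suppose first that $d(x,Z)\geq\rho$. Then every $|t_{z'}g_{z'}(x)|$ is at most $\frac12$. So is $|t_{z'}g_{z'}(z)|$ for $z'\neq z$. By~\eqref{eq:g},
\[
\Big|\frac{\mu_z(x)}{\mu_z(z)}\Big|
\leq\exp\Big(2\eta\sum_{z'\neq z}\frac{d(x,z)}{d(x,z')\,d(z,z')}\Big).
\]
A ball of radius $r$ contains at most $C(1+r)^2$ nodes, and $d\leq\sqrt N$. Hence the sums of $d(x,z')^{-2}$ and of $d(z,z')^{-2}$ over $z'\neq z$ are at most $C\log N$. By the Cauchy--Schwarz inequality, the exponent is at most $C\eta\,d(x,z)\log N$. Choose $\eta=c/\log N$ so that this is at most $d(x,z)/2$. Also, by~\eqref{eq:nodes},
\[
|p_o(x)|\leq\frac{C}{1+d(x,o)}\leq C\,\frac{1+d(x,z)}{1+d(z,o)} .
\]
With~\eqref{eq:beta}, these bounds give~\eqref{eq:growth} when $d(x,Z)\geq\rho$.

On the ball of radius $\rho$ about a node $z'$, the function $f_t/K(\cdot,z')$ is holomorphic, and $\frac34\leq|K(\cdot,z')|\leq1$. The boundary of this ball is at distance $\rho$ from $Z$. The maximum principle therefore extends~\eqref{eq:growth} to all $x$.

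It follows from~\eqref{eq:growth} that $|(Vf_t)(z)|\leq C\|V\|_1|\beta_z|$ for all $z\in Z$. Suppose $C\|V\|_1\leq\eta$. Then the continuous map
\[
t\mapsto\big(-(Vf_t)(z)/\beta_z\big)_{z\neq o}
\]
sends the polydisc into itself, and has a fixed point by Brouwer's theorem. At that point, $(F+V)f_t$ vanishes at every node except $o$. Its modulus at $o$ is at least $(1-\eta)|\beta_o|>0$.
\end{proof}

\begin{lemma}\label{lem:scales}
For $N\geq32$, the maps $F_N$ and $F_{N/2}$, placed in the same layer, satisfy $F_N\sim F_{N/2}$ at scale $N$.
\end{lemma}

\begin{proof}
Mark objects of scale $N/2$ with a tilde, and keep $d=d_N$. The nodes are separated, and balls of radius $r$ have measure $r^2$. Thus, for each fixed $c>0$,
\begin{equation}\label{eq:int}
\sup_x\int e^{-cd(x,\zeta)^2}\Big(\frac1{d(\zeta,Z)}+\frac1{d(\zeta,\tilde Z)}\Big)\dd\nu(\zeta)\leq C .
\end{equation}
Define $\phi f=\tilde K(\tilde pf/p)$ and $\psi\tilde f=K(p\tilde f/\tilde p)$. It is shown that the operators in the first row of~\eqref{eq:six} have Gaussian kernels. The second row follows by exchanging the two scales.

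The kernel of $\phi$ at $(x,x')$ is the integral over $\zeta$ of $\tilde K(x,\zeta)(\tilde p/p)(\zeta)K(\zeta,x')$. It is Gaussian by~\eqref{eq:nodes}, \eqref{eq:int}, and $d(x,x')^2\leq2d(x,\zeta)^2+2d(\zeta,x')^2$.

Now fix $z\in Z$, and put
\[
r(x)=\frac{\tilde p(z)\ip{x}{z}^{N/2}}{\sqrt N\,p_z(z)\,[x,z]} .
\]
By~\eqref{eq:nodes} and~\eqref{eq:pz},
\begin{equation}\label{eq:r}
|r(x)|\leq C\,\frac{d(z,\tilde Z)}{d(x,z)}\,e^{-cd(x,z)^2}.
\end{equation}
The function $\tilde p\ell_z/p-r$ is a multiple of
\[
\big(\tilde p(x)-\tilde p(z)\ip{x}{z}^{N/2}\big)/[x,z].
\]
It belongs to $\tilde\HH$, because the numerator vanishes at $z$. In unitary coordinates with $z=(0,1)$, the integrable function $r$ is a multiple of $x_2^{N/2}/x_1$. Averaging over the phase of $x_1$ shows that it is orthogonal to every monomial in $\tilde\HH$. Hence $\tilde Kr=0$, and
\begin{equation}\label{eq:phil}
\phi\ell_z=\tilde p\ell_z/p-r,\qquad (I-\psi\phi)\ell_z=K(pr/\tilde p).
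\end{equation}

At a node $\tilde z\in\tilde Z$ other than $z$, the first identity gives $(\phi\ell_z)(\tilde z)=-r(\tilde z)$. By~\eqref{eq:r}, its modulus is at most $Ce^{-cd(\tilde z,z)^2}$. If $z\in\tilde Z$, then $r=0$, and $|(\phi\ell_z)(z)|\leq C$ by~\eqref{eq:pz}. So $\tilde F\phi F^{-1}$ is Gaussian.

Finally, \eqref{eq:nodes}, \eqref{eq:r} and $d(z,\tilde Z)\leq d(z,\zeta)+d(\zeta,\tilde Z)$ give
\[
|(pr/\tilde p)(\zeta)|\leq C\Big(\frac1{d(\zeta,Z)}+\frac1{d(\zeta,\tilde Z)}\Big)e^{-cd(\zeta,z)^2}.
\]
By~\eqref{eq:int} and~\eqref{eq:phil}, $(I-\psi\phi)F^{-1}$ is Gaussian as well.
\end{proof}

\subsection{A path of robust matrices}\label{sec:path}

A network needs scalar signals, so $\HH$ must be replaced by a coordinate space. Lemma~\ref{lem:sample} in the Appendix provides a uniformly separated set $X\supset Z$ whose evaluation map $S:\HH\to\cplx^X$ has a left inverse $R$. Both satisfy $\|\cdot\|_3\leq C$, and $R$ ignores the coordinates in $Z$. The idempotent $Q=SR$ satisfies $QS=S$ and $RQ=R$.

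Given $M\geq2$, take unknowns $\xi_m\in\cplx^X$ in layers $m=1,\dots,M$, and $\lambda\in\cplx^Z$ in layer $M+1$. Define $A_N(\xi,\lambda)=(r_0,\dots,r_M)$, with $r_m$ in layer $m$, by
\begin{equation}\label{eq:A}
\begin{aligned}
r_0&=FR\xi_1,\\
r_m&=(I-Q)\xi_m+Q\xi_{m+1},\qquad 1\leq m<M,\\
r_M&=(I-Q)\xi_M+SF^*\lambda .
\end{aligned}
\end{equation}
To regard $A_N$ as a square matrix, identify row $(x,m)$ with column $(x,m)$ if $x\notin Z$, and with column $(x,m+1)$ if $x\in Z$. This moves rows by at most one layer, so it affects the localized norms only by constant factors. The resulting index set $\I_N$ has at most $CNM$ elements. At most $C(1+r)^3$ of them lie in any ball of radius $r$.

\begin{lemma}\label{lem:A}
There is a universal $C_0\geq1$ such that, for $M\geq C_0\sqrt N$, the matrix $A_N$ is local and robust. If also $N\geq32$, then $A_N\sim A_{N/2}$ at scale $N$, where both matrices use the same $M$. The constants do not depend on $M$.
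\end{lemma}

\begin{proof}
Locality is clear from~\eqref{eq:A}. The inverse is given by
\begin{equation}\label{eq:Ainv}
\begin{aligned}
\xi_1&=SF^{-1}r_0+(I-Q)r_1,\\
\xi_m&=Qr_{m-1}+(I-Q)r_m,\qquad 1<m\leq M,\\
\lambda&=(F^*)^{-1}Rr_M .
\end{aligned}
\end{equation}
Let $B_N=F\oplus F^*$, with the summands in layers $0$ and $M+1$. Put $\phi(\xi,\lambda)=(R\xi_1,\lambda)$ and $\psi(f,\lambda)=(Sf,0,\dots,0,\lambda)$. Then $\phi\psi=I$, and
\begin{align*}
B_N\phi A_N^{-1}r&=(r_0,Rr_M),\\
A_N\psi B_N^{-1}(r_0,f)&=(r_0,0,\dots,0,Sf).
\end{align*}
Further, $(I-\psi\phi)A_N^{-1}$ is obtained from~\eqref{eq:Ainv} by deleting the two terms that contain inverses. All six operators in~\eqref{eq:six} thus satisfy $\|\cdot\|_3\leq C$. So $A_N\sim B_N$ at both scales $N$ and $2N$. Lemmas~\ref{lem:equiv}(a) and~\ref{lem:scales} now give
\[
A_N\sim B_N\sim B_{N/2}\sim A_{N/2}.
\]

By Lemma~\ref{lem:equiv}(b), it remains to show that $B_N$ is robust. Let $\kappa=c/\log N\leq1$ be the radius from Lemma~\ref{lem:F}, and let $\|V_0\|_1\leq\kappa/2$. If $\sigma$ is the least singular value of $F+V_0$, then adding a rank-one operator $V_1$ of norm $\sigma$ makes it singular. Unit vectors in $\HH$ are pointwise bounded by $1$, since $K(x,x)=1$. Hence $\|V_1\|_1\leq\sigma\sqrt Ne^{\sqrt N}$. Lemma~\ref{lem:F} forces $\|V_1\|_1>\kappa/2$, and so $\sigma>e^{-C_0\sqrt N}$ for a universal $C_0\geq1$. The same holds for $F^*$, by taking adjoints.

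Now perturb $B_N$ by $V$ with $\|V\|_1\leq\kappa/2$. Both diagonal blocks of $B_N+V$ have least singular value above $e^{-C_0\sqrt N}$. The off-diagonal blocks connect layers $0$ and $M+1$, so their norms are at most $e^{-M}$. Thus $B_N+V$ is invertible.
\end{proof}

From now on, fix a large scale $N_\star$, and let $M=\lceil C_0\sqrt{N_\star}\rceil$. Let $A_8$ be the identity on a single index $\I_8$ in layer $1$. Since $F_{16}$ is one fixed operator, $A_{16}^{-1}$ is local by~\eqref{eq:Ainv}. Hence $A_{16}\sim A_8$, with $\phi=0$ and $\psi=0$.

For each scale $16\leq N\leq N_\star$, let $\mathcal{C}_N$ be a new copy of $\I_N\sqcup\I_{N/2}$, with the same positions. Put
\[
\J_N=\I_N\sqcup\I_{N/2}\sqcup\mathcal{C}_N .
\]
Take $U=U_N$ and $E(\tau)$ from Lemma~\ref{lem:equiv}(c), applied to $A_N\sim A_{N/2}$. Let $O(\tau)$ rotate each coordinate towards its copy through the angle $\pi\tau/2$. For $\tau\in[0,1]$, define matrices on $\J_N$ by
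\begin{align*}
L(\tau)&=(U\oplus I)\,O(\tau)\,(U^{-1}\oplus I)\,O(\tau)^{-1},\\
Y_N(\tau)&=L(\tau)\,(I\oplus A_{N/2}\oplus I)\,(E(\tau)\oplus I).
\end{align*}
Here $L$ is the standard Whitehead path from $I$ to $U\oplus U^{-1}$~\cite{Blackadar}. Therefore
\[
Y_N(0)=I\oplus A_{N/2}\oplus I,\qquad Y_N(1)=A_N\oplus I\oplus U_N^{-1}.
\]
The matrices $L(\tau)^{\pm1}$ and $E(\tau)^{\pm1}$ are local, so $Y_N(\tau)\sim A_{N/2}\sim A_N$. Thus $Y_N(\tau)$ is local and robust at scale $N$, uniformly in $\tau$. So is $U_N^{-1}$.

Let $\I=\bigcup_N\J_N$, so that $N_\star\leq|\I|\leq CN_\star^{3/2}$. Starting from the identity on $\I$, run the paths $Y_{16},Y_{32},\dots,Y_{N_\star}$ in turn, each time leaving the other coordinates unchanged. This gives a continuous path $\mathbf{A}(\tau)$, $\tau\in[0,1]$, with three properties:
\begin{itemize}
\item $\mathbf{A}(0)=I$;
\item $A_{N_\star}$ is a direct summand of $\mathbf{A}(1)$;
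\item $\mathbf{A}(\tau)$ is a direct sum of an identity and of blocks, each of which is indexed within some $\J_N$ and is local and robust at that scale.
\end{itemize}

\subsection{The network}

For $a,b\in\I$, let $D(a,b)$ be the minimum of $d_N(a,b)$ over those $N$ with $a,b\in\J_N$. It is infinite if there is no such $N$. Each index lies in at most two of the sets $\J_N$, so
\begin{equation}\label{eq:count}
|\{b: D(a,b)\leq r\}|\leq C(1+r)^3 .
\end{equation}
Let $\Sigma=\{(b,a):D(a,b)\leq\log N_\star\}$. Let $W(\tau)$ be the matrix $I-\mathbf{A}(\tau)$ with its entries outside $\Sigma$ set to zero.

Introduce one \emph{filter agent} for each $(b,a)\in\Sigma$. For each $a\in\I$, introduce two rooted binary trees, and join their roots by an edge. The leaves of the \emph{out-tree} of $a$ are the filter agents $(\cdot,a)$. The leaves of its \emph{in-tree} are the filter agents $(a,\cdot)$.

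By~\eqref{eq:count}, $\sum_b2^{-D(a,b)}\leq C$. Kraft's inequality therefore allows the leaf $(b,a)$ to have depth between $1$ and $C+D(a,b)$ in both of its trees. Suppress all non-root vertices with only one child. The resulting graph is simple, with maximum degree at most three. For large $N_\star$ it is connected, because $\Sigma$ connects each $\J_N$ and consecutive sets $\J_N$ overlap. Its number of vertices satisfies
\begin{equation}\label{eq:n}
N_\star\leq n\leq C|\Sigma|\leq CN_\star^{3/2}\log^3N_\star .
\end{equation}

The agents act as follows, and all other $H_{il}$ are zero.
\begin{itemize}
\item A non-leaf agent of an in-tree outputs the sum of the signals from its children.
\item A non-leaf agent of an out-tree repeats the signal from its parent. The out-root repeats the signal from the in-root.
\item The filter agent $(b,a)$ applies a transfer function $\hat W_{ba}$ to the signal from its parent in the out-tree.
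\end{itemize}

\begin{lemma}\label{lem:stable}
There is a universal $c_1>0$ with the following property. For large $N_\star$, the filters can be chosen stable, real-rational and strictly proper, with gains at most $C$, so that $\hat W(\jj)=W(1)$ and the network is stable for every $\varDelta\in\mathscr{D}_{\gamma_0}$, where $\gamma_0=c_1/\log N_\star$.
\end{lemma}

\begin{proof}
Let $\varDelta\in\mathscr{D}_{\gamma_0}$, with $\gamma_0\leq\frac14$. Consider the route from the out-root of $a$, through the filter $(b,a)$, to the out-root of $b$. It has at most $C+2D(a,b)$ links. Let $\varTheta_{ba}$ be the product of their transfer functions $1+\varDelta_{il}$. Since $(1+\gamma_0)^m-1\leq\gamma_0me^{m/4}$, there is a universal $C_1$ such that, in the right half-plane,
\begin{equation}\label{eq:Theta}
|\varTheta_{ba}-1|\leq C_1\gamma_0e^{D(a,b)},\qquad(b,a)\in\Sigma .
\end{equation}

Let $\varTheta$ be any constant matrix that satisfies~\eqref{eq:Theta}. Then $I-W(\tau)\odot\varTheta$ has the same block structure as $\mathbf{A}(\tau)$, and the identity block is unchanged. A block $Y$ of scale $N$ is replaced by $Y+V$, where
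\[
|V_{ba}|\leq(C_1\gamma_0+1/N_\star)\,e^{d_N(a,b)}\,|(I-Y)_{ba}| .
\]
On $\Sigma$ this follows from~\eqref{eq:Theta}. Off $\Sigma$ it follows from $d_N\geq D>\log N_\star$. As $Y$ is local, $\|V\|_1\leq C(C_1\gamma_0+1/N_\star)$. For $c_1$ small and $N_\star$ large, robustness of the blocks makes $I-W(\tau)\odot\varTheta$ invertible.

Let $C_2$ be a universal strict bound on the moduli of the entries of $W(\tau)$. Let $\OO$ be the set of complex matrices $W$ supported on $\Sigma$, with entries of modulus less than $C_2$, such that $I-W\odot\varTheta$ is invertible whenever~\eqref{eq:Theta} holds. The set defined by~\eqref{eq:Theta} is compact and invariant under conjugation. Hence $\OO$ is open and invariant under conjugation. It contains the path $W(\tau)$, which starts at $0$. Lemma~\ref{lem:filter} in the Appendix gives a stable, strictly proper, real-rational $\hat W$ with $\hat W(\jj)=W(1)$. Its values on the closed right half-plane lie in a compact subset of $\OO$.

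By compactness, $(I-\hat W\odot\varTheta)^{-1}\in H_\infty$ for every $\varDelta\in\mathscr{D}_{\gamma_0}$. Let $\xi$ collect the outputs of the out-roots. Eliminating the other signals along the trees reduces~\eqref{eq:net} to an equation that sets $(I-\hat W\odot\varTheta)\xi$ equal to a stable function of $u^0$. The eliminated signals are stable functions of $\xi$ and $u^0$. The network is therefore stable.
\end{proof}

The next lemma gives two nominal steady states that, taken together, need only very small link errors. They are stored as the two columns of a pair $(\mathsf{y},\mathsf{u})$, so each $\mathsf{y}_l$ and $\mathsf{u}_{il}$ is a row vector in $\cplx^2$.

\begin{lemma}\label{lem:witness}
For the network of Lemma~\ref{lem:stable} and large $N_\star$, there is a two-column matrix $\mathsf{u}\neq0$ such that $\mathsf{y}=G(\jj)\mathsf{u}$ satisfies
\begin{equation}\label{eq:witness}
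|\mathsf{u}_{il}|\leq\varepsilon|\mathsf{y}_l|\ \text{ on every link},\qquad\varepsilon=C/\sqrt{N_\star}.
\end{equation}
\end{lemma}

\begin{proof}
Work at scale $N=N_\star$. Let $f=(\partial_1p,\partial_2p)/N$, whose two components lie in $\HH$. Then
\begin{equation}\label{eq:f}
\begin{gathered}
|f|\leq C\ \text{on }\Sph,\qquad |f|\geq c\ \text{on }X\setminus Z,\\
|f|\leq C/\sqrt N\ \text{on }Z .
\end{gathered}
\end{equation}
The first bound follows from $|p|\leq C$ and Cauchy's estimate with radius $1/N$. The second follows from Euler's identity, which gives $|f|\geq|p|$, together with~\eqref{eq:nodes} and the separation of $X$. The third holds because $|f(z)|=|p_z(z)|/\sqrt N$ for $z\in Z$.

Let $\xi$ be the two-column array on $\I$ that equals $Sf$ on the first layer of $\I_N$, and zero elsewhere. By~\eqref{eq:A}, $\mathbf{A}(1)\xi$ equals $Ff$ in the rows of $r_0$, and zero elsewhere. Put $\varrho=(I-W(1))\xi$. The matrices $I-W(1)$ and $\mathbf{A}(1)$ differ only in off-diagonal entries at distance above $\log N$. In each row, the moduli of these entries sum to at most $C/N^2$. Hence $|\varrho_b|\leq C/\sqrt N$ by~\eqref{eq:f}. Moreover, $\varrho$ is supported on the rows of $r_0$ and $r_1$, since no other row of~\eqref{eq:A} involves the first layer.

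Assign the output $\xi_a$ to the out-root of each $a$, and propagate these values through the nominal network at $s=\jj$. The equation at the out-root of $b$ holds if $\varrho_b$ is injected on any one link directed towards that root, either within the in-tree of $b$ or between the two roots. These injections define $\mathsf{u}$, and the agent outputs define $\mathsf{y}$. Nominal stability gives $\mathsf{y}=G(\jj)\mathsf{u}$, and $\mathsf{u}\neq0$ because $\xi\neq0$. It remains to choose each injection link so that its source has output of modulus at least $c$.

Suppose $b$ is the row $(x,1)$ with $x\notin Z$. Use the link between the two roots. Its source has output $\xi_b-\varrho_b$, which has modulus at least $c$ for large $N$, by~\eqref{eq:f}.

Otherwise, $b$ is the row $(z,0)$ or $(z,1)$ with $z\in Z$. For $x\notin Z$, the entry of $A_N$ in this row and in column $a=(x,1)$ is $\pm(FR)_{zx}$. Applying $RS=I$ to $K(\cdot,z)$ gives
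\[
1={\textstyle\sum_{x\in X\setminus Z}}(FR)_{zx}K(x,z).
\]
Since $\sum_x|K(x,z)|\leq C$, some $x\notin Z$ has $|(FR)_{zx}|\geq c$. Locality then gives $d(x,z)\leq C$, so $(b,a)\in\Sigma$ for large $N$. The filter agent $(b,a)$ has output $W_{ba}(1)\xi_a$, of modulus at least $c$. Use the link from this agent into the in-tree.
\end{proof}

\subsection{The gap between true and certified margins}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every sufficiently small $\gamma>0$, there is a network~\eqref{eq:net} with the following properties. It has $n$ agents, where $e^{c/\gamma}\leq n\leq e^{C/\gamma}$. Each agent has at most three neighbours, and is stable and real-rational with gain at most $C$. Moreover, with $\varepsilon_n=Cn^{-1/3}\log n$:
\begin{enumerate}
\item[(i)] The network is stable for every $\varDelta\in\mathscr{D}_\gamma$.
\item[(ii)] For every $k\geq1$, it satisfies $\gamma_k\leq\sqrt k\,\varepsilon_n$.
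\item[(iii)] For every sufficiently small $\omega>0$, it is not stable for some link errors of gain at most $\varepsilon_n$ and of the form
\[
\varDelta_{il}=\varDelta^0_{il}+\cos(\omega t)\,\varDelta^1_{il}+\sin(\omega t)\,\varDelta^2_{il},
\]
where $\varDelta^0_{il},\varDelta^1_{il},\varDelta^2_{il}$ are stable, real-rational and LTI.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N_\star$ be the largest power of two with $\log N_\star\leq c_1/\gamma$, and take the network of Lemma~\ref{lem:stable}. That lemma gives~(i). By~\eqref{eq:n}, the bounds on $n$ hold and $N_\star^{-1/2}\leq Cn^{-1/3}\log n$. It thus suffices to prove (ii) and (iii) with $\varepsilon_n$ replaced by a universal multiple of $\varepsilon$ from Lemma~\ref{lem:witness}.

(ii) Suppose a $k$-agent certificate exists at a level of at least $2\sqrt k\,\varepsilon$. Inequalities~\eqref{eq:valid} and~\eqref{eq:cert} extend to complex signals, by adding the inequalities for the real and imaginary parts.

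Let $\chi_L(t)=L^{-1/2}e^{\jj t}$ for $0\leq t\leq L$, and zero afterwards. For stable real-rational $\varPhi$,
\begin{equation}\label{eq:tone}
\|\varPhi\chi_L-\varPhi(\jj)\chi_L\|\to0\quad\text{as }L\to\infty .
\end{equation}
The Hermitian forms $v\mapsto\ip{v\chi_L}{\varPi_hv\chi_L}$ on constant vectors are bounded uniformly in $L$. Along a common subsequence they converge, to forms with matrices $\hat\varPi_h$.

Let $\varXi$ be the two-column matrix obtained by stacking $\mathsf{y}$ above $\mathsf{u}$. Apply~\eqref{eq:cert} to each column of $\mathsf{u}\chi_L$, and use~\eqref{eq:tone}. This gives
\begin{equation}\label{eq:neg}
{\textstyle\sum_h}\operatorname{tr}(\varXi^*\hat\varPi_h\varXi)\leq-\epsilon\operatorname{tr}(\mathsf{u}^*\mathsf{u})<0 .
\end{equation}

Now fix $h$, and draw a uniformly random orthonormal basis $v_1,v_2$ of $\cplx^2$. If $\mathsf{y}_l\neq0$, then $|\mathsf{y}_lv_1|^2/|\mathsf{y}_l|^2$ is uniform on $[0,1]$, and likewise for $v_2$. The probability that one of these ratios is below $1/(4k)$ for some $l\in\U_h$ is at most $\frac12$. By~\eqref{eq:witness}, some basis therefore satisfies
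\[
|\mathsf{u}_{il}v_m|\leq2\sqrt k\,\varepsilon\,|\mathsf{y}_lv_m|,\qquad l\in\U_h,\ m\in\{1,2\}.
\]
For each $m$, \eqref{eq:allpass} supplies admissible LTI errors with $\varDelta_{il}(\jj)\mathsf{y}_lv_m=\mathsf{u}_{il}v_m$ for $l\in\U_h$. In the signal $\varXi v_m\chi_L$, replace the components $u_{il}$ with $l\in\U_h$ by $\varDelta_{il}y_l$. The new signal satisfies~\eqref{eq:valid}, and the change tends to zero by~\eqref{eq:tone}. Hence $v_m^*\varXi^*\hat\varPi_h\varXi v_m\geq0$. Summing over $m$ gives $\operatorname{tr}(\varXi^*\hat\varPi_h\varXi)\geq0$. This holds for every $h$, which contradicts~\eqref{eq:neg}.

(iii) Let $\omega_1=1$ and $\omega_2=1+\omega$, and denote columns by superscripts. Redefine $\mathsf{y}^m=G(\jj\omega_m)\mathsf{u}^m$. By continuity, $|\mathsf{u}_{il}|\leq2\varepsilon|\mathsf{y}_l|$ on all links when $\omega$ is small. Put
\[
u(t)=\operatorname{Re}\big(\mathsf{u}^1e^{\jj\omega_1t}+\mathsf{u}^2e^{\jj\omega_2t}\big),\qquad t\geq0 .
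\]
Set $\varDelta_{il}=0$ if $\mathsf{u}_{il}=0$. Otherwise, let $m$ index an entry of $\mathsf{y}_l$ of largest modulus, and let $m'$ be the other index. Then $|\mathsf{u}_{il}|\leq3\varepsilon|\mathsf{y}^m_l|$, and
\begin{align*}
u_{il}(t)={}&\operatorname{Re}(\mathsf{u}^m_{il}e^{\jj\omega_mt})
+\cos(\omega t)\operatorname{Re}(\mathsf{u}^{m'}_{il}e^{\jj\omega_mt})\\
&\pm\sin(\omega t)\operatorname{Re}(\jj\mathsf{u}^{m'}_{il}e^{\jj\omega_mt}).
\end{align*}
The notch filter $(s^2+\omega_{m'}^2)/(s^2+\alpha s+\omega_{m'}^2)$ has gain $1$ and vanishes at $\jj\omega_{m'}$. For small $\alpha>0$, its modulus at $\jj\omega_m$ is at least $\frac12$. Multiplying it by functions from~\eqref{eq:allpass} gives three filters $\varDelta^0_{il},\varDelta^1_{il},\varDelta^2_{il}$, each of gain at most $6\varepsilon$. They turn the steady state of $(Gu)_l$ into the three sinusoids of frequency $\omega_m$ above.

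The resulting $\varDelta_{il}$ has gain at most $18\varepsilon$. The signal $u^0=u-\varDelta TGu$ consists of exponentially decaying transients, so it lies in $\LL_2$. With this disturbance, $y=Gu$ and $w=Ty+u$ solve~\eqref{eq:net}. Stability would give $w\in\LL_2$, and hence $u=w-THw\in\LL_2$. This is false, since $\mathsf{u}\neq0$.
\end{proof}

\begin{corollary}\label{cor:converse}
Let $\varPsi$ be non-decreasing. Suppose $\gamma_1\geq\varPsi(\gamma_\star)$ for every nominally stable network that obeys the degree and gain bounds of Theorem~\ref{thm:main}. Then $\varPsi(\gamma)\leq e^{-c/\gamma}$ for all small $\gamma$. Further, for the network in Theorem~\ref{thm:main}, any $k$-agent certificate at level $\gamma/2$ has $k\geq cn^{2/3}/\log^4n$.
\end{corollary}

\begin{proof}
For that network, $\varPsi(\gamma)\leq\gamma_1\leq\varepsilon_n\leq e^{-c/\gamma}$. The second claim follows from $\gamma/2\leq\sqrt k\,\varepsilon_n$ and $\gamma\geq c/\log n$.
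\end{proof}

\begin{remark}
The following picture explains the gap, but is not used in the proofs. Up to terms of order $N^{-1/2}$, the pair $f$ in Lemma~\ref{lem:witness} is $p(x)(\bar x_1,\bar x_2)$. Its envelope $(\bar x_1,\bar x_2)$ has modulus one everywhere, so the residuals are small relative to nearby signals. Quadratic constraints see only this combined size. An LTI error must act on a single combination of the two columns, and every such combination has an envelope that vanishes at some point of the sphere. A small cluster cannot detect this, because the point can be moved away from it.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main}(i) concerns stability only. The small-gain certificate gives $\gamma_1\geq1/\|TG\|$, so the closed-loop gain necessarily grows with $n$. Part~(iii) is in line with the result of Poolla and Tikku~\cite{PT} that frequency-dependent scalings are exact for slowly varying perturbations. For small $\gamma$, every frozen-time version of the errors in~(iii) lies far inside the set $\mathscr{D}_\gamma$ that the network tolerates.
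\end{remark}

\section{Conclusion}

Bounded degree, bounded agent gains, and uncertainty on every link do not make IQC analysis polynomially tight for LTI link errors. The certified margin can be exponentially small in the reciprocal of the true one. By Remark~\ref{rem:source}, this loss occurs before any partition is chosen. Conversely, an exact LTI margin can be exponentially optimistic for links that drift, however slowly.

Two questions remain. The first is whether any positive size-independent converse $\varPsi$ exists; Corollary~\ref{cor:converse} only limits how strong it could be. The second is whether the gap persists for agents of uniformly bounded order, since the filters used here come from an approximation argument that does not control their order.

\appendix

\begin{lemma}\label{lem:sample}
There are a universal $\delta>0$ and, at each scale, a $\delta$-separated set $X\supset Z$ with the following property. The evaluation map $S:\HH\to\cplx^X$ has a left inverse $R$ that ignores the coordinates in $Z$, and $\|S\|_3,\|R\|_3\leq C$.
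\end{lemma}

\begin{proof}
For $\delta\leq\rho$, let $X$ be a maximal $\delta$-separated set containing $Z$. Every point is within $\delta$ of $X$. A point at distance $2\delta$ from a node is at distance $2\delta$ from $Z$, so it is within $\delta$ of $X\setminus Z$. Hence every point is within $4\delta$ of $X\setminus Z$. Partition $\Sph$ into measurable cells $\Omega_x$, $x\in X\setminus Z$, each lying within $4\delta$ of its point $x$. Put
\[
R_0\xi={\textstyle\sum_{x\in X\setminus Z}}\,\nu(\Omega_x)\,\xi_x\,K(\cdot,x).
\]
The kernel of $R_0S-I$ at $(x',x'')$ is
\[
\sum_x\int_{\Omega_x}\big(\varphi(x)-\varphi(\zeta)\big)\dd\nu(\zeta),
\]
where $\varphi(\zeta)=(\ip{x'}{\zeta}\ip{\zeta}{x''})^{N-1}$.

Write $d'=d(x',\zeta)$ and $d''=d(\zeta,x'')$, and let $\zeta^\perp$ be a unit vector orthogonal to $\zeta$. The curve $\theta\mapsto\zeta\cos\theta+\zeta^\perp\sin\theta$ has speed $\sqrt N$ with respect to $d$. Also $|\ip{x'}{\zeta^\perp}|=d'/\sqrt N$, and likewise for $x''$. The derivative of $\varphi$ per unit length therefore has modulus at most
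\[
(d'+d'')\,|\ip{x'}{\zeta}\ip{\zeta}{x''}|^{N-2}\leq Ce^{-c(d'^2+d''^2)} .
\]
Integration bounds the kernel of $R_0S-I$ by $C\delta e^{-cd(x',x'')^2}$, with constants independent of $\delta$. Fix a universal $\delta$ for which $\|R_0S-I\|_3\leq\frac12$, and set $R=(R_0S)^{-1}R_0$. The kernels of $S$ and $R_0$ are Gaussian, so a Neumann series gives the stated bounds.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $\OO\subset\cplx^\Sigma$ be open and invariant under conjugation. Let $W:[0,1]\to\OO$ be continuous, with $W(0)=0$. Then there is a stable, strictly proper, real-rational $\hat W$ with $\hat W(\jj)=W(1)$ that maps the closed right half-plane, including $\infty$, into $\OO$.
\end{lemma}

\begin{proof}
Extend $W$ to $[-1,1]$ by $W(-\tau)=\overline{W(\tau)}$. Its real part is even and its imaginary part is odd. Approximate these uniformly by real polynomials of the same parity. Small corrections of degree at most two make the approximations exact at $0$ and $1$. This gives a polynomial $q$ with real coefficients such that $q(0)=0$, $q(\jj)=W(1)$, and $q(\jj\tau)\in\OO$ for all $\tau\in[-1,1]$. By continuity, $q$ maps a neighbourhood of the segment $[-\jj,\jj]$ into $\OO$.

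With $\sigma_L=\sum_{m=0}^L1/(2m+1)$, let
\[
\vartheta_L(v)=\frac1{\sigma_L}\sum_{m=0}^L\frac{(-1)^mv^{2m+1}}{2m+1}.
\]
Then $\vartheta_L(0)=0$, $\vartheta_L(\jj)=\jj$, and $|\vartheta_L|\leq1$ on the closed unit disc. On its boundary,
\[
\operatorname{Re}\vartheta_L(\jj e^{\jj\theta})=-\frac1{\sigma_L}\sum_{m=0}^L\frac{\sin((2m+1)\theta)}{2m+1}.
\]
The partial Fourier sums of a square wave are uniformly bounded. By the maximum principle, $|\operatorname{Re}\vartheta_L|\leq C/\sigma_L$ on the disc. Since $\sigma_L\to\infty$, for large $L$ the polynomial $\vartheta_L$ maps the disc into the neighbourhood above.

Finally, $v(s)=2s(s-1)/(s+1)^3$ is stable and strictly proper, has gain $1$, and satisfies $v(\jj)=\jj$. Take $\hat W(s)=q(\vartheta_L(v(s)))$.
\end{proof}

\end{document}
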